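# Tractability by Table: A Short Proof for Standpoint $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}$ extends the description logic $\mathcal{EL}$ by standpoint modalities on concepts and axioms. Gómez Álvarez, Rudolph, and Strass showed that its satisfiability problem is PTime-complete, where standpoints are non-empty and the language has neither nominals nor rigid roles. We give a short, self-contained proof of this theorem for the same logic. A knowledge base is translated directly into a propositional Horn formula, with no normal form for concepts, no tableau, and no quasi-models. One direction of correctness reads a finite model off a satisfying assignment. The other defines an assignment by quantifying over all choices of witnesses in a given model. A pruned translation of a knowledge base of size $n$ has size $O(n^5)$, and yields a model with $O(n^2)$ elements and $O(n^3)$ precisifications whenever a model exists.

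## 1 Introduction

The description logic $\mathcal{EL}$ owes its role in large ontologies to polynomial-time reasoning [Baader et al., 2005]. When an ontology has to accommodate several points of view, *standpoint logic* [Gómez Álvarez and Rudolph, 2021] lets one record who is committed to what. A standpoint $\mathsf s$ denotes a non-empty set of interpretations, called *precisifications*, and the operators $\Box_{\mathsf s}$ and $\Diamond_{\mathsf s}$ quantify over this set. Standpoint $\mathcal{EL}$, written $\mathbb S_{\mathcal{EL}}$, allows these operators in front of axioms and anywhere inside concepts. Gómez Álvarez et al. [2023a] introduced it and proved that it remains tractable.

The following example shows why the usual argument for $\mathcal{EL}$ does not carry over unchanged.

**Example 1 (Varying Witnesses).** A laboratory $\mathsf L$ holds that every infection is caused by some culprit. Whatever is unequivocally a culprit counts as confirmed, and anything with a confirmed cause is treatable:

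$$
\begin{aligned}
&\Box_{\mathsf L}[\mathtt{Infection}\sqsubseteq\exists\mathtt{CausedBy}.\mathtt{Culprit}], &&\Box_{\mathsf L}[\mathtt{Infection}(a)],\\
&\Box_{*}[\Box_{\mathsf L}\mathtt{Culprit}\sqsubseteq\mathtt{Confirmed}], &&\Box_{*}[\exists\mathtt{CausedBy}.\mathtt{Confirmed}\sqsubseteq\mathtt{Treatable}].
\end{aligned}
$$

It does not follow that $a$ is treatable, since different precisifications may blame different culprits. However, the canonical model of $\mathcal{EL}$ uses a single witness for each existential restriction. Reusing that witness in all precisifications would make it an instance of $\Box_{\mathsf L}\mathtt{Culprit}$, and $a$ would become treatable. ◇

We know of two earlier proofs of tractability, and both first eliminate boxes from the left-hand sides of inclusions. Gómez Álvarez et al. [2023a] justify this step by a model construction whose elements and precisifications are functions over a given model. They then develop a tableau algorithm, bound its rule applications by $O(n^6)$, and establish its correctness through quasi-models, runs, and a compatibility relation. Gómez Álvarez et al. [2023b] give a deduction calculus for a richer logic, $\mathbb S_{\mathcal{EL}+}$. It builds on the same normalisation, and its completeness proof constructs a typically infinite model in stages.

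In this paper, we work on the concepts as they are given. We set up a polynomial-size table whose rows stand for elements and whose columns stand for precisifications, and describe its entries by Horn clauses. Two observations make the clauses correct. First, two copies of each row and column suffice to keep witnesses from acquiring unwanted boxes. Second, if a table entry is read as a statement about *all* admissible choices of witnesses in a model, then boxes on the left need no special treatment.

Several ingredients come from earlier work. The clauses for existential restrictions adapt the completion rules of Baader et al. [2005]. Lutz and Schröder [2010] use a fixed stock of worlds, including witness worlds and a generic world, in their completion algorithm for a probabilistic $\mathcal{EL}$. Grounding over a fixed set of precisifications is used for sentential standpoint logics by Gómez Álvarez et al. [2022]. Anonymous elements indexed by a concept and standpoint information appear in the tableau of Gómez Álvarez et al. [2023a], and their normalisation proof also uses a doubling. Our columns for diamonds resemble the witness standpoints that Gómez Álvarez et al. [2023b] introduce for named individuals. What we contribute is the direct encoding and its correctness proof. The only results we use without proof are the two standard complexity bounds for Horn satisfiability.

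Section 2 fixes the logic and its reasoning tasks. Section 3 gives the encoding and proves that satisfiability is PTime-complete. Section 4, which is not needed for that theorem, lowers the degree of the polynomial. Section 5 concludes.

## 2 Syntax, Semantics, and Reasoning Tasks

We recall $\mathbb S_{\mathcal{EL}}$ from Gómez Álvarez et al. [2023a].

### Syntax

Fix disjoint sets of concept names, role names, individual names, and standpoint names, the last containing the universal standpoint $*$. *Concept terms* are given by

$$C ::= \top \mid \bot \mid A \mid C_1\sqcap C_2 \mid \exists R.C \mid \Box_{\mathsf s}C \mid \Diamond_{\mathsf s}C .$$

An *axiom* is either a *sharpening statement* $\mathsf s\preceq\mathsf s'$ or an expression $\odot_{\mathsf s}[\xi]$. Here $\odot\in\{\Box,\Diamond\}$, and $\xi$ is an inclusion $C\sqsubseteq D$, a concept assertion $C(a)$, or a role assertion $R(a,b)$. A *knowledge base* $\mathcal K$ is a finite set of axioms. Its size $\|\mathcal K\|$ is the number of symbols in it.

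### Semantics

A *standpoint structure* $\mathfrak D=\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications. The map $\sigma$ sends each standpoint name to a non-empty subset of $\Pi$, with $\sigma(*)=\Pi$.[^1] The map $\gamma$ sends each $\pi\in\Pi$ to an ordinary interpretation over $\Delta$. An individual name $a$ denotes the same element $a^{\mathfrak D}$ in all of these interpretations.

We abbreviate $C^{\gamma(\pi)}$ to $C^\pi$, and likewise for roles. The constructors $\top$, $\bot$, $\sqcap$, and $\exists R$ are evaluated within $\gamma(\pi)$ as usual, and

$$(\Box_{\mathsf s}C)^\pi=\bigcap_{\pi'\in\sigma(\mathsf s)}C^{\pi'},\qquad (\Diamond_{\mathsf s}C)^\pi=\bigcup_{\pi'\in\sigma(\mathsf s)}C^{\pi'} .$$

These two sets do not depend on $\pi$, so we also denote them by $(\odot_{\mathsf s}C)^{\mathfrak D}$.

The structure satisfies $\mathsf s\preceq\mathsf s'$ iff $\sigma(\mathsf s)\subseteq\sigma(\mathsf s')$. It satisfies $\Box_{\mathsf s}[\xi]$ iff $\xi$ holds in $\gamma(\pi)$ for all $\pi\in\sigma(\mathsf s)$, and $\Diamond_{\mathsf s}[\xi]$ iff $\xi$ holds in $\gamma(\pi)$ for some $\pi\in\sigma(\mathsf s)$. A *model* of $\mathcal K$ satisfies all its axioms.

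[^1]: If $\sigma(*)=\Pi$ is not demanded, omit the pairs $\mathsf s\le *$ from the preorder in Section 3. Nothing else changes.

### Reasoning Tasks

The basic task is **knowledge base satisfiability**, which asks whether $\mathcal K$ has a model. The other standard tasks reduce to it as in Gómez Álvarez et al. [2023a]. We include the reductions to keep the paper self-contained.

**Axiom entailment** asks whether every model of $\mathcal K$ satisfies an axiom $\phi$. Let $A,B,U$ be fresh names, and let $\bar\odot$ be the dual of $\odot$. Define $\mathcal K_{\neg\phi}$ by the following table.

| $\phi$ | $\mathcal K_{\neg\phi}$ | Fresh names in $\pi$ |
|---|---|---|
| $\mathsf s\preceq\mathsf s'$ | $\Diamond_{\mathsf s}[\top\sqsubseteq A]$, $\Box_{\mathsf s'}[A\sqsubseteq\bot]$ | $A^\pi=\emptyset$ if $\pi\in\sigma(\mathsf s')$, else $\Delta$ |
| $\odot_{\mathsf s}[C\sqsubseteq D]$ | $\Box_{\mathsf s}[A\sqsubseteq C]$, $\Box_{\mathsf s}[A\sqcap D\sqsubseteq\bot]$, $\bar\odot_{\mathsf s}[\top\sqsubseteq\exists U.A]$ | $A^\pi=C^\pi\setminus D^\pi$, $U^\pi=\Delta\times\Delta$ |
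| $\odot_{\mathsf s}[C(a)]$ | $\Box_{\mathsf s}[A\sqcap C\sqsubseteq\bot]$, $\bar\odot_{\mathsf s}[A(a)]$ | $A^\pi=\Delta\setminus C^\pi$ |
| $\odot_{\mathsf s}[R(a,b)]$ | $\Box_{\mathsf s}[B(b)]$, $\Box_{\mathsf s}[A\sqcap\exists R.B\sqsubseteq\bot]$, $\bar\odot_{\mathsf s}[A(a)]$ | $B^\pi=\{b^{\mathfrak D}\}$, $A^\pi=\Delta\setminus(\exists R.B)^\pi$ |

Every model of $\mathcal K_{\neg\phi}$ violates $\phi$. Conversely, a structure violating $\phi$ becomes a model of $\mathcal K_{\neg\phi}$ once the fresh names are interpreted as in the last column. Thus $\mathcal K\models\phi$ iff $\mathcal K\cup\mathcal K_{\neg\phi}$ is unsatisfiable.

**Concept satisfiability** asks whether a concept $C=\odot_{\mathsf s}D$ is non-empty in some model of $\mathcal K$. This is the case iff $\mathcal K\not\models\Box_*[C\sqsubseteq\bot]$.

**Instance retrieval** asks which individual names belong to such a $C$ in all models of $\mathcal K$. It is solved by testing $\mathcal K\models\Box_*[C(a)]$ for each name $a$ in the input. One further test covers all other names, since they behave alike.

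## 3 A Horn Encoding for Standpoint $\mathcal{EL}$

We first replace each axiom $\Diamond_{\mathsf s}[\xi]$ by $\mathsf u\preceq\mathsf s$ and $\Box_{\mathsf u}[\xi]$, with $\mathsf u$ fresh. The new axioms imply the old one because $\sigma(\mathsf u)$ is non-empty. Conversely, a model of the old axiom is extended by letting $\sigma(\mathsf u)$ consist of one witnessing precisification. From now on, all axioms other than sharpening statements therefore begin with a box. There is no other preprocessing.

Given such a knowledge base $\mathcal K$, let

- $\mathsf{ST}$ consist of $*$ and the standpoint names in $\mathcal K$;
- $\mathsf{IN}$ consist of the individual names in $\mathcal K$;
- $\mathsf C$ consist of $\top$, $\bot$, and all concept terms in $\mathcal K$, including subterms;
- $\le$ be the least preorder on $\mathsf{ST}$ that contains the sharpening statements of $\mathcal K$ and all pairs $\mathsf s\le *$.

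**Definition 1 (Rows and Columns).** Let

$$Q=\mathsf{ST}\times\mathsf C,\qquad X=\mathsf{IN}\cup Q,\qquad W=X\times\mathsf{ST}\times\mathsf C .$$

The members of $X$ are *rows* and those of $W$ are *columns*. For a column $w=(x,\mathsf t,C)$, put $\mathsf{st}(w)=\mathsf t$, and write $w\le\mathsf s$ for $\mathsf t\le\mathsf s$. The *home column* of a row $q=(\mathsf t,C)\in Q$ is $\hat q=(q,\mathsf t,C)$. ◇

Intuitively, the row $(\mathsf t,C)$ stands for an instance of $\Diamond_{\mathsf t}C$, if there is one. The column $(x,\mathsf t,C)$ stands for a precisification of $\mathsf t$, chosen so that $x$ is in $C$ if that is possible. In particular, the column $(x,\mathsf t,\top)$ stands for an arbitrary precisification of $\mathsf t$.

**Definition 2 (Horn Encoding).** The formula $H_{\mathcal K}$ has a propositional variable $\langle x,w,C\rangle$ for each $x\in X$, $w\in W$, and $C\in\mathsf C$. It is the conjunction of all instances of the following schemes whose concept terms lie in $\mathsf C$. Here $x$ ranges over rows and $v,w$ over columns. In (H6) and (H7), $q$ denotes the row $(\mathsf{st}(w),C)$.

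$$
\begin{array}{lll}
\text{(H1)} & \langle x,w,\top\rangle\ \wedge\ \neg\langle x,w,\bot\rangle\\[2pt]
\text{(H2)} & \langle x,w,C\sqcap D\rangle\leftrightarrow\langle x,w,C\rangle\wedge\langle x,w,D\rangle\\[2pt]
\text{(H3)} & \langle x,w,\Box_{\mathsf s}C\rangle\leftrightarrow\bigwedge_{v\le\mathsf s}\langle x,v,C\rangle\\[2pt]
\text{(H4)} & \langle x,v,C\rangle\to\langle x,w,\Diamond_{\mathsf s}C\rangle & \text{if } v\le\mathsf s\\[2pt]
\text{(H5)} & \langle x,w,\Diamond_{\mathsf s}C\rangle\to\langle x,(x,\mathsf s,C),C\rangle\\[2pt]
\text{(H6)} & \langle x,w,\exists R.C\rangle\to\langle q,\hat q,C\rangle\\[2pt]
\text{(H7)} & \langle x,w,\exists R.C\rangle\wedge\langle q,\hat q,D\rangle\to\langle x,w,\exists R.D\rangle\\[2pt]
\text{(H8)} & \langle x,w,C\rangle\to\langle x,w,D\rangle & \text{if } \Box_{\mathsf s}[C\sqsubseteq D]\in\mathcal K,\ w\le\mathsf s\\[2pt]
\text{(H9)} & \langle a,w,C\rangle & \text{if } \Box_{\mathsf s}[C(a)]\in\mathcal K,\ w\le\mathsf s\\[2pt]
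\text{(H10)} & \langle b,w,C\rangle\to\langle a,w,\exists R.C\rangle & \text{if } \Box_{\mathsf s}[R(a,b)]\in\mathcal K,\ w\le\mathsf s
\end{array}
$$

Each equivalence abbreviates the evident set of Horn clauses. ◇

**Example 2 (Continued from Example 1).** Let $q=(\mathsf L,\mathtt{Culprit})$. The clauses force $\mathtt{Culprit}$ into row $q$ at its home column, but not at the column $(q,\mathsf L,\top)$. Hence (H3) does not derive $\Box_{\mathsf L}\mathtt{Culprit}$ in that row. ◇

### The Algorithm

The algorithm constructs $H_{\mathcal K}$ and reports that $\mathcal K$ is satisfiable iff $H_{\mathcal K}$ is. For this test we use the fact that satisfiability of a propositional Horn formula can be decided in time linear in its number of literal occurrences [Dowling and Gallier, 1984].

### Polytime Termination and Correctness

For $n=\|\mathcal K\|$, there are $O(n^2)$ rows, $O(n^4)$ columns, and $O(n)$ concept terms. Each scheme has a fixed number of parameters, and each instance has polynomial length. The algorithm therefore runs in polynomial time. It remains to show that its answer is right.

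**Theorem 1 (Soundness).** *If $H_{\mathcal K}$ is satisfiable, then $\mathcal K$ is satisfiable.*

*Proof.* Fix a satisfying assignment. We take two copies of every row and column:

$$\Delta=X\times\{0,1\},\qquad \Pi=W\times\{0,1\},\qquad \sigma(\mathsf s)=\{(w,i)\mid w\le\mathsf s\},\qquad a^{\mathfrak D}=(a,0).$$

Standpoint and individual names not occurring in $\mathcal K$ are interpreted arbitrarily.

In the precisification $\pi=(w,i)$, the element $\delta=(x,j)$ takes its concepts from the column

$$\mathsf{col}(\delta,\pi)=\begin{cases}\hat x&\text{if } j=i \text{ and } x\in\{\mathsf{st}(w)\}\times\mathsf C,\\ w&\text{otherwise.}\end{cases}$$

Thus, in each precisification, one copy of each relevant row serves as an existential witness, while the other copy follows the column $w$. We use three properties of this definition.

- **(a)** The column $\mathsf{col}(\delta,\pi)$ has standpoint $\mathsf{st}(w)$. For fixed $\delta$, as $\pi$ ranges over $\sigma(\mathsf s)$, it ranges over exactly the columns $v\le\mathsf s$.
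- **(b)** In a given precisification, all elements $a^{\mathfrak D}$ with $a\in\mathsf{IN}$ use the same column.
- **(c)** If $q=(\mathsf{st}(w),C)$, then $\mathsf{col}((q,i),(w,i))=\hat q$.

The second part of (a) holds because $\mathsf{col}((x,j),(v,1-j))=v$. The rest is immediate.

Let $\Lambda(\delta,\pi)$ be the set of all $C\in\mathsf C$ for which $\langle x,\mathsf{col}(\delta,\pi),C\rangle$ is true. Define $\gamma(\pi)$ by

$$
\begin{aligned}
A^\pi={}&\{\delta\mid A\in\Lambda(\delta,\pi)\},\\
R^\pi={}&\{(a^{\mathfrak D},b^{\mathfrak D})\mid \Box_{\mathsf s}[R(a,b)]\in\mathcal K,\ w\le\mathsf s\}\\
&\cup\{(\delta,(q,i))\mid \exists R.C\in\Lambda(\delta,\pi),\ q=(\mathsf{st}(w),C)\}.
\end{aligned}
$$

We claim that for all $E\in\mathsf C$, $\delta=(x,j)$, and $\pi=(w,i)$,

$$\delta\in E^\pi\iff E\in\Lambda(\delta,\pi).\tag{$\dagger$}$$

The proof is by induction on $E$. Concept names are covered by the definition, $\top$ and $\bot$ by (H1), and conjunctions by (H2).

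*Case $E=\Box_{\mathsf s}C$.* By (H3), $E\in\Lambda(\delta,\pi)$ iff $\langle x,v,C\rangle$ is true for all $v\le\mathsf s$. By (a), this says that $C\in\Lambda(\delta,\pi')$ for all $\pi'\in\sigma(\mathsf s)$. By induction, this is equivalent to $\delta\in E^\pi$.

*Case $E=\Diamond_{\mathsf s}C$.* By (H4) and (H5), $E\in\Lambda(\delta,\pi)$ iff $\langle x,v,C\rangle$ is true for some $v\le\mathsf s$. Conclude by (a) and induction as before.

*Case $E=\exists R.D$.* Suppose that $E\in\Lambda(\delta,\pi)$, and let $q=(\mathsf{st}(w),D)$. Then $(q,i)$ is an $R$-successor of $\delta$ in $\pi$. By (a) and (H6), $\langle q,\hat q,D\rangle$ is true. By (c) and induction, $(q,i)\in D^\pi$, so $\delta\in E^\pi$.

Conversely, let $(\delta,\varepsilon)\in R^\pi$ and $\varepsilon\in D^\pi$. By induction, $D\in\Lambda(\varepsilon,\pi)$. There are two kinds of edges.

- If the edge comes from an assertion $\Box_{\mathsf s}[R(a,b)]$, then $\delta$ and $\varepsilon$ use the same column by (b). This column is $\le\mathsf s$ by (a), so (H10) gives $E\in\Lambda(\delta,\pi)$.
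- Otherwise $\varepsilon=(q,i)$, where $q=(\mathsf{st}(w),C)$ and $\exists R.C\in\Lambda(\delta,\pi)$. By (c), $\langle q,\hat q,D\rangle$ is true. So (a) and (H7) give $E\in\Lambda(\delta,\pi)$.

This proves $(\dagger)$.

Every $\mathsf s\in\mathsf{ST}$ is the standpoint of some column, so $\sigma(\mathsf s)\neq\emptyset$. The definition of $\le$ ensures that $\sigma(*)=\Pi$ and that the sharpening statements hold. Inclusions and concept assertions hold by $(\dagger)$, (a), (H8), and (H9). Role assertions hold by the definition of $R^\pi$. Hence $\mathfrak D=\langle\Delta,\Pi,\sigma,\gamma\rangle$ is a model of $\mathcal K$. □

For the converse, we make the intuition after Definition 1 precise.

**Definition 3 (Anchoring).** An *anchoring* in a standpoint structure $\mathfrak D$ is a function $h$ that maps rows to $\Delta$ and columns to $\Pi$ such that

- **(A1)** $h(a)=a^{\mathfrak D}$ for $a\in\mathsf{IN}$;
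- **(A2)** for $q=(\mathsf t,C)\in Q$, we have $h(q)\in(\Diamond_{\mathsf t}C)^{\mathfrak D}$ unless this set is empty;
- **(A3)** for $w=(x,\mathsf t,C)\in W$, we have $h(w)\in\sigma(\mathsf t)$, and if $h(x)\in(\Diamond_{\mathsf t}C)^{\mathfrak D}$, then $h(x)\in C^{h(w)}$. ◇

One builds an anchoring by first choosing its values on the rows, independently of one another, and then its values on the columns, again independently. An admissible value always exists, because $\Delta$ and all $\sigma(\mathsf t)$ are non-empty. This freedom gives three facts.

- **(i)** Anchorings exist.
- **(ii)** Resetting the value of an anchoring at a column $(y,\mathsf t,\top)$ to any $\pi\in\sigma(\mathsf t)$ yields an anchoring.
- **(iii)** If $q=(\mathsf t,C)\in Q$, $\pi\in\sigma(\mathsf t)$, and $\varepsilon\in C^\pi$, then some anchoring maps $q$ to $\varepsilon$ and $\hat q$ to $\pi$.

**Theorem 2 (Completeness).** *If $\mathcal K$ is satisfiable, then $H_{\mathcal K}$ is satisfiable.*

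*Proof.* Let $\mathfrak D$ be a model of $\mathcal K$. Each anchoring $h$ defines an assignment $M_h$, in which $\langle x,w,C\rangle$ is true iff $h(x)\in C^{h(w)}$. Let $M$ make a variable true iff *every* $M_h$ does. By (i), $M$ is the intersection of a non-empty family of assignments, so it satisfies each Horn clause that all $M_h$ satisfy.

Since $\mathfrak D$ satisfies the sharpening statements, $w\le\mathsf s$ implies $h(w)\in\sigma(\mathsf s)$. With this and (A1), the semantics shows directly that every $M_h$ satisfies (H1), (H2), (H4), (H8)–(H10), and the left-to-right part of (H3). It satisfies (H5) by (A3). It also satisfies (H6): if $h(x)\in(\exists R.C)^{h(w)}$, then $(\Diamond_{\mathsf{st}(w)}C)^{\mathfrak D}$ is non-empty, so $h(q)\in C^{h(\hat q)}$ by (A2) and (A3).

Two kinds of clauses remain, and we check them for $M$ itself.

*(H3), right to left.* Suppose that $M$ makes the conjunction true, and pick any column $v$ of the form $(y,\mathsf s,\top)$. Then $\langle x,v,C\rangle$ is true in $M$. Let $h$ be an anchoring and let $\pi\in\sigma(\mathsf s)$. By (ii), some anchoring maps $x$ to $h(x)$ and $v$ to $\pi$, so $h(x)\in C^\pi$. Since $\pi$ was arbitrary, $h(x)\in(\Box_{\mathsf s}C)^{\mathfrak D}$. Since $h$ was arbitrary, $\langle x,w,\Box_{\mathsf s}C\rangle$ is true in $M$.

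*(H7).* Suppose that $M$ makes both premises true, and let $h$ be an anchoring. By the first premise, $h(x)$ has an $R$-successor $\varepsilon\in C^{h(w)}$ in the precisification $h(w)$. By (iii), some anchoring maps $q$ to $\varepsilon$ and $\hat q$ to $h(w)$. The second premise, applied to that anchoring, gives $\varepsilon\in D^{h(w)}$. Hence $h(x)\in(\exists R.D)^{h(w)}$. Since $h$ was arbitrary, $\langle x,w,\exists R.D\rangle$ is true in $M$. □

We obtain the main result of Gómez Álvarez et al. [2023a].

**Theorem 3.** *Satisfiability of $\mathbb S_{\mathcal{EL}}$ knowledge bases is PTime-complete. Axiom entailment, concept satisfiability, and instance retrieval can be solved in polynomial time.*

*Proof.* The upper bounds follow from Theorems 1 and 2, the running time of the algorithm, and the reductions in Section 2.

For hardness, recall that propositional Horn satisfiability is PTime-hard under logspace reductions (see [Dantsin et al., 2001]). Translate each clause $p_1\wedge\dots\wedge p_k\to p$ into $\Box_*[A_{p_1}\sqcap\dots\sqcap A_{p_k}\sqsubseteq A_p]$, using $\top$ for an empty body and $\bot$ for a missing head. A satisfying assignment gives a model with one element and one precisification. Conversely, any element of a model, in any precisification of $*$, gives a satisfying assignment. □

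## 4 A Smaller Encoding

Definition 2 pairs every row with every column. This keeps the notation short, but most of these pairs can be dropped.

**Proposition 4.** *An $\mathbb S_{\mathcal{EL}}$ knowledge base of size $n$ can be translated in polynomial time into an equisatisfiable Horn formula with $O(n^5)$ literal occurrences. If it is satisfiable, it has a model with $O(n^2)$ elements and $O(n^3)$ precisifications.*

*Proof.* Fix a row $y_0$ and put $g_{\mathsf s}=(y_0,\mathsf s,\top)$. For each row $x$, let $W_x$ consist of

- the columns $g_{\mathsf s}$ for $\mathsf s\in\mathsf{ST}$;
- the columns $(y,\mathsf s,C)$ with $\Diamond_{\mathsf s}C\in\mathsf C$, where $y=x$ or $x,y\in\mathsf{IN}$;
- the home column $\hat x$, if $x\in Q$.

For $x\in Q$ we have $|W_x|=O(n)$. All $x\in\mathsf{IN}$ share the same set $W_x$, which has size $O(n^2)$. So there are $O(n^3)$ pairs $(x,w)$ with $w\in W_x$.

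Keep only the variables $\langle x,w,C\rangle$ with $w\in W_x$. Restrict the conjunction in (H3) to $v\in W_x$, and keep the instances of the schemes that mention only retained variables. Finally, for each row $x$ and each term $\odot_{\mathsf s}C$, identify the variables $\langle x,w,\odot_{\mathsf s}C\rangle$ for all $w\in W_x$. The schemes (H3)–(H5) then no longer depend on $w$. Scheme (H7) contributes $O(n^5)$ literal occurrences, and every other scheme contributes $O(n^4)$.

The proof of Theorem 2 still applies. The assignment $M$ respects the identification, because $(\odot_{\mathsf s}C)^\pi$ does not depend on $\pi$. For the right-to-left part of (H3), choose $v=g_{\mathsf s}$.

In the proof of Theorem 1, take $\Pi=(\bigcup_{x}W_x)\times\{0,1\}$. Replace $\mathsf{col}((x,j),(w,i))$ by $g_{\mathsf{st}(w)}$ whenever it does not belong to $W_x$. Property (a) then holds with $v$ ranging over $W_x$, and (b) and (c) hold as stated. The instances of (H5)–(H7) and (H10) used in that proof are retained, since $(x,\mathsf s,C)\in W_x$ for $\Diamond_{\mathsf s}C\in\mathsf C$, $\hat q\in W_q$ for $q\in Q$, and $W_a=W_b$ for $a,b\in\mathsf{IN}$. The proof therefore goes through, and the resulting model has the stated size. □

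## 5 Conclusion and Future Work

We have reproved the tractability of Standpoint $\mathcal{EL}$ by one translation into propositional Horn logic. Its correctness rests on a single induction over concepts and on intersecting the assignments given by all anchorings. The same argument provides models of polynomial size.

We have not treated the further features of $\mathbb S_{\mathcal{EL}+}$ [Gómez Álvarez et al., 2023b], such as role chains, self-loops, and intersections of standpoints. A natural next step is to determine whether the table can accommodate them as simply. It would also be of interest to compare an implementation of the pruned encoding with the existing Datalog calculus.

## References

[Baader et al., 2005] Franz Baader, Sebastian Brandt, and Carsten Lutz. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI 2005*, pages 364–369.

[Dantsin et al., 2001] Evgeny Dantsin, Thomas Eiter, Georg Gottlob, and Andrei Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys*, 33(3):374–425, 2001.

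[Dowling and Gallier, 1984] William F. Dowling and Jean H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

[Gómez Álvarez and Rudolph, 2021] Lucía Gómez Álvarez and Sebastian Rudolph. Standpoint logic: Multi-perspective knowledge representation. In *Proc. FOIS 2021*.

[Gómez Álvarez et al., 2022] Lucía Gómez Álvarez, Sebastian Rudolph, and Hannes Strass. How to agree to disagree: Managing ontological perspectives using standpoint logic. In *Proc. ISWC 2022*. arXiv:2206.06793.

[Gómez Álvarez et al., 2023a] Lucía Gómez Álvarez, Sebastian Rudolph, and Hannes Strass. Tractable diversity: Scalable multiperspective ontology management via Standpoint $\mathcal{EL}$. In *Proc. IJCAI 2023*. arXiv:2302.13187.

[Gómez Álvarez et al., 2023b] Lucía Gómez Álvarez, Sebastian Rudolph, and Hannes Strass. Pushing the boundaries of tractable multiperspective reasoning: A deduction calculus for Standpoint $\mathcal{EL}+$. In *Proc. KR 2023*, pages 333–343. arXiv:2304.14323.

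[Lutz and Schröder, 2010] Carsten Lutz and Lutz Schröder. Probabilistic description logics for subjective uncertainty. In *Proc. KR 2010*.
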